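# Bounded Order Cannot Be Relaxed to Slowly Growing Order in Checking Global Properties of Presburger Counter Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Vasanta Lakshmi and Komondoor use a reachability black box to compute the states of a counter system that satisfy $\mathbf{EG}\,\phi$. Their routine terminates if actions are deterministic, all backward reachability queries terminate, and the traces of the violating states are preserved by flattenings of bounded *order*. We show that no algorithm can replace the constant bound by a slowly growing one. For every computable, nondecreasing, unbounded function $g$, we construct one system whose actions only add constants, on which flat acceleration answers every backward reachability query, and whose terminating states of size $n$ need order at most $g(n)+O(1)$. On this system, emptiness is undecidable for a family of $\mathbf{EG}$ properties that all have Presburger solutions. We also show that, under the first two conditions, bounded order is necessary for their routine to terminate.

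**Index Terms:** Counter systems, CTL properties, flattenings, accelerations, undecidability.

## 1 Introduction

A *Presburger counter system* is a finite control graph whose transitions test and update finitely many counters by means of Presburger formulas. Reachability is undecidable for these systems, but acceleration tools such as FAST often compute reachability sets exactly [2], [3]. It is therefore natural to ask which temporal properties can be computed once reachability is available.

Acharya, Vasanta Lakshmi and Komondoor [1] studied this question for CTL. The difficult operator is $\mathbf{EG}$, for which they give a routine *computeGlobal* and sufficient conditions for its termination. In this paper we determine how far their bounded-order condition can be weakened.

### 1.1 Problem statement

Let $M_1$ be the system $M$ with $\phi$ added to every guard. A state violates $\mathbf{EG}\,\phi$ exactly when all its traces in $M_1$ are finite. By [1, Thm. 8], *computeGlobal* terminates under three hypotheses:

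- **(H1)** The action of every transition is deterministic.
- **(H2)** All $\mathit{pre}^*$ queries on $M_1$ terminate.
- **(H3)** For some constant $m$, the traces of each violating state are preserved in a flattening of $M_1$ of order at most $m$.

Roughly, the order of a flattening counts the successive cycles and branching points on its paths. The flattening in (H3) may depend on the state, but $m$ may not.

Consider the system with the two loops $x\ge1\,/\,x'=x-1$ and $x\ge 2\,/\,x'=x-2$, which is essentially the non-terminating example of [1]. The state $x$ needs order about $x/2$, and the routine diverges. However, a ranking function solves this example at once. One might thus hope that a better algorithm handles all systems of linear order, or at least those of logarithmic or inverse-Ackermann order. We show that none does.

### 1.2 Overview of the construction

Hypothesis (H2) can be enforced by letting large states jump to arbitrary smaller ones, much as in lossy counter machines [4]. Every target is then a few steps away. But each jump is a branching point, so jumps that are cheap to repeat give large order.

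We therefore make the system earn each jump by running a very slow clock. The clock has to meet two further requirements.

- Reachability queries range over all states, including corrupt ones. Hence the wait for each tick must be bounded *whatever the clock's memory contains*. We obtain this from a recursion in the style of Hooper [5].
- Corrupt states can be targets, so jumps must be able to reach them. Yet they must not produce unearned ticks. We make the clock reversible, following Bennett [6], so that a corrupt run never merges into a correct one.

### 1.3 Contributions

- For every computable, nondecreasing, unbounded $g$, we give a fixed system that satisfies (H1) and (H2), in which terminating states of size $n$ have order at most $g(n)+O(1)$. On this system $\mathbf{EG}\,\mathit{true}$ has no Presburger solution. Moreover, emptiness is undecidable for a family of $\mathbf{EG}$ properties that do have Presburger solutions (Theorem 9).
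- We derive a dichotomy for every nondecreasing bound on the order, computable or not. Under (H1) and (H2), either the over-approximation component of [1] already solves all instances that obey the bound, or no algorithm does (Theorem 10).
- Under (H1) and (H2), we show that (H3) is also necessary for *computeGlobal* to terminate (Theorem 2). For such systems this settles the termination class of the full routine, which is left open in [1, Sec. 4.3].
- If all $\mathit{post}^*$ queries must terminate as well, the solution can still fail to be Presburger, under the same bounds on the order (Theorem 11).

Section 2 fixes terminology, and Section 3 characterizes the termination of *computeGlobal*. Sections 4 and 5 build the clock and the system. Section 6 proves the lower bound, Section 7 examines its scope, and Section 8 covers related work. Three longer proofs are in Appendix A.

## 2 Notation and Terminology

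### 2.1 Counter systems

Counters range over $\mathbb N$. An action is *deterministic* if it gives each state at most one successor. Several transitions may still be enabled in the same state. In a *translation system*, every action adds a constant vector, and guards are arbitrary Presburger formulas. A *parameter* is a counter that is never modified. The *size* $\|s\|$ of a state or vector is the maximum of $1$ and its entries.

A state is *stuck* if it has no successor, and *terminating* if no infinite trace starts from it. The *solution* of $\mathbf{EG}\,\phi$ is the set of non-terminating states of $M_1$.

### 2.2 Flattenings and their order

A system is *flat* if each control state lies on at most one simple cycle. A *flattening* of $M$ is a flat system $N$ whose control states and transitions are copies of those of $M$, with matching endpoints, guards and actions.

A copy $s'$ of a state $s$ is *trace preserving* if the following holds. Whenever a copy $u'$ of a state $u$ is reachable from $s'$ in $N$, every successor of $u$ in $M$ has a copy among the successors of $u'$.

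**Definition 2.1 (Order [1]).** The order of a control state $q$ of a flat system is defined as follows.

- If $q$ has no outgoing transition, its order is $0$.
- If $q$ is on no cycle and has one outgoing transition, whose target has order $m$, its order is $\max(1,m)$.
- If $q$ is on no cycle and has several outgoing transitions, its order is one more than the largest order of their targets.
- If $q$ is on a cycle, its order is one more than the largest order of a target of a transition leaving the cycle. It is $1$ if there is no such transition.

For a terminating state $s$, let $\mathit{ord}(s)$ be the least $m$ such that $s$ has a trace preserving copy in a flattening whose orders are all at most $m$. Thus (H3) says that $\mathit{ord}$ is bounded on the terminating states of $M_1$.

### 2.3 Reachability

We use two standard facts.

- **(F1)** A Presburger-definable partial function $p$ is piecewise affine. Hence $\|p(u)\|\le C\|u\|$ for some integer $C\geq 1$.
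- **(F2)** The reachability relation of a flat translation system is effectively Presburger [2].

The query $\mathit{pre}^*(M,\psi)$ is *flattable* if there is one flattening in which every state of $\mathit{pre}^*(M,\psi)$ has a copy that reaches a copy of a state of $\psi$. Flattable $\mathit{post}^*$ queries are defined symmetrically.

*Flat acceleration* [3] enumerates flattenings, accumulates their answers using (F2), and stops when the result is closed under predecessors. It terminates on every flattable query on a translation system. As our black box we fix any procedure that terminates on these queries and is exact whenever it terminates.

## 3 Termination of the routine *computeGlobal*

In this section $M_1$ satisfies (H1), $Q$ is its set of control states, and $T$ is its set of terminating states.

The routine maintains a set $Y\subseteq T$ that is closed under successors and initially consists of the stuck states. It enlarges $Y$ in two ways. First, it enumerates flattenings and adds terminating states that have trace preserving copies in them. Second, it uses $\mathit{pre}^*$ queries to replace $Y$ by the following set [1, Lemma 3]:

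$$\Gamma(Y)=Y\cup\{s : \text{all traces from } s \text{ that avoid } Y \text{ are prefixes of one finite trace}\}.$$

The over-approximation component, called *Variant Y* in [1], uses only the second step. It computes the set $Y_0$ of stuck states and then $Y_{k+1}=\Gamma(Y_k)$, until nothing changes.

The operator $\Gamma$ is monotone. A terminating state has a finite tree of traces, by König's lemma, so $\bigcup_kY_k=T$. For $s\in T$, let $\rho(s)$ be the least $k$ with $s\in Y_k$. In other terminology, $\Gamma$ is Horton pruning, and $\rho(s)$ is the Horton–Strahler number of the tree of traces from $s$ with its stuck states removed [7]. In the example of Section 1.1, $\rho(x)=\lceil x/2\rceil$.

**Lemma 1.** *For every $s\in T$, $\ \rho(s)\le \mathit{ord}(s)\le\rho(s)+|Q|$.*

The idea behind the upper bound is that a long path with many side branches costs only one unit of order, once it is closed into a cycle too long to be completed. The proof is in Appendix A.

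**Theorem 2.** *Assume (H1) and (H2). Variant Y terminates if and only if (H3) holds. The same is true of computeGlobal, under the standing assumption of [1] that its operations on individual flattenings terminate.*

*Proof.* Variant Y terminates exactly when $T=Y_k$ for some $k$. By Lemma 1, this is equivalent to (H3).

For *computeGlobal*, sufficiency is [1, Thm. 8]. For necessity, we note that at every moment $Y\subseteq Y_k$ for some $k$. An application of $\Gamma$ preserves this by monotonicity. A flattening with orders at most $m$ contributes only states of $Y_m$, by Lemma 1. When the routine stops, either $Y=T$, or all states of $T\setminus Y$ have trace preserving copies in the current flattening. In both cases $\rho$ is bounded on $T$, and Lemma 1 gives (H3). ∎

This theorem limits one algorithm. The next three sections limit all algorithms.

## 4 A Slow Clock

Fix a computable, strictly increasing $F:\mathbb N\to\mathbb N$ with $F(0)=0$, and put

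$$h(\ell)=\max\{k:F(k)\le\ell\}.$$

Then $h$ is nondecreasing and $h(\ell)\le \ell$. We measure quantities in units of a parameter $t\ge1$, and call $\lfloor y/t\rfloor$ the *level* of $y$.

### 4.1 A timer that stops from every configuration

**Lemma 3.** *There are partial functions $f_{t,y}$ on vectors $w$, defined by one Presburger formula, and a nondecreasing function $\beta_0$, such that the following hold for all $t\ge 1$ and $y$, with $K=\lfloor y/t\rfloor$.*

- *(a) From any vector $w$, $f_{t,y}$ can be iterated at most $\beta_0(K)$ times.*
- *(b) From the vector $\mathbf 0$, it can be iterated at least $F(K+1)$ times.*
- *(c) $f$ is a union of finitely many Presburger partial functions $f^1,\dots,f^e$ with disjoint domains, each injective for fixed $t,y$.*

Simulating a slow machine gives (b). It does not give (a), because a corrupt configuration can keep the simulation busy arbitrarily long. We therefore interrupt the simulation at its $i$th step by a fresh simulation of about $i$ steps, recursively. Every long run then contains a long correct simulation, and that simulation stops the run. The program and its proof are in Appendix A.

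### 4.2 Making the timer reversible

A *clock state* is a tuple $(t,x,y,v)$ with $t\ge1$. We call $x$ its *fuel*. The component $v=(\pm,w,H)$ consists of a direction, a timer vector and a history $H\in\mathbb N$. Put $\mathit{begin}=(+,\mathbf 0,0)$ and $\mathit{end}=(-,\mathbf 0,0)$.

A step of the clock $\kappa$ requires $x\ge t$, subtracts $t$ from $x$, and makes one of the following moves. Here $f=f_{t,y}$ and $1\le i\le e$.

| From | To | Condition or effect |
|---|---|---|
| $(+,w,H)$ | $(+,f^i(w),(e+1)H+i)$ | $w\in\operatorname{dom}f^i$ |
| $(+,w,H)$ | $(-,w,H)$ | $w\notin\operatorname{dom}f$ |
| $(-,f^i(w),(e+1)H+i)$ | $(-,w,H)$ | $w\in\operatorname{dom}f^i$ |
| $\mathit{end}$ | $\mathit{begin}$ | $y$ increases by $t$ |

A clock state with $v=\mathit{begin}$ is a *checkpoint*. A clock state with no $\kappa$-predecessor is a *source*. The checkpoints with $y<t$ are sources, and we call them *proper*. All other sources are *stray*. These sets are all Presburger.

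**Lemma 4.**

- *(a) $\kappa$ is an injective Presburger partial function.*
- *(b) For some function $\beta$, every $\kappa$-path on which $y\le Kt$ has at most $\beta(K)$ steps. Hence every clock state is reached from a unique source.*
- *(c) Given enough fuel, $\kappa$ leads from each checkpoint to a checkpoint whose $y$ is larger by $t$.*
- *(d) The path from a stray source contains no checkpoint and keeps $y$ constant.*
- *(e) On the path from a proper source with fuel $x_0$, we have $\lfloor y/t\rfloor\le h(\lfloor x_0/t\rfloor)$.*

*Proof.* (a) A state with direction $+$ has one move, determined by $w$. In direction $-$, the move is determined by $H\bmod(e+1)$ and the injectivity of $f^i$. The third move does not apply to $\mathit{end}$.

Symmetrically, a state with direction $-$ has one possible predecessor, determined by $w$. In direction $+$, the predecessor is determined by $H\bmod (e+1)$ and the injectivity of $f^i$. The first move never produces $\mathit{begin}$.

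(b) While $y$ is fixed, a path follows a trajectory of $f$, turns at most once, and follows a trajectory backwards. So $\beta(K)=(K+1)(2\beta_0(K)+2)$ suffices. Since $y$ does not increase along a backward path, backward paths are finite.

(c) From $\mathit{begin}$, the clock runs the timer until it stops, retraces that run to $\mathit{end}$, and makes the fourth move.

(d) By (c), every checkpoint with $y\ge t$ is reached from a checkpoint with value $y-t$ and suitably larger fuel. So the unique source of every checkpoint is proper. Only a step into a checkpoint changes $y$.

(e) Passing from level $k-1$ to level $k$ takes at least $F(k)$ steps, by Lemma 3(b). Each step uses $t$ units of fuel. ∎

## 5 The System

### 5.1 Abstract systems

It is convenient to work first with arbitrary Presburger steps. An *abstract system* has a Presburger set of vectors $u=(t,u_1,\dots,u_d)$ as its states. Its steps are given by a Presburger partial function $\delta$ and a finitely branching Presburger relation $J$, both of which preserve $t$. The steps of $J$ are called *jumps*.

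The system has *short backward traces* if, for every Presburger set $\psi$, there is a $D$ such that every state that reaches $\psi$ does so within $D$ steps. *Short forward traces* are defined symmetrically.

**Lemma 5.** *For every abstract system $G$ there are a translation system $M$ with parameter $t$, a Presburger map $u\mapsto[u]$ from states of $G$ to states of $M$ that preserves $t$, and a constant $C$, with the following properties.*

- *(a) $[u]$ reaches $[u']$ iff $u$ reaches $u'$, and $[u]$ is terminating iff $u$ is. Every non-terminating state of $M$ reaches a non-terminating state $[u]$.*
- *(b) If $G$ has short backward (forward) traces, then every $\mathit{pre}^*$ ($\mathit{post}^*$) query on $M$ is flattable.*
- *(c) Let $j$ be nondecreasing, and suppose that each trace from a terminating state $u$ of $G$ has at most $j(\|u\|)$ jumps. Then $\mathit{ord}(s)\le C\,(j(C\|s\|)+1)$ for every terminating state $s$ of $M$.*

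Each abstract step is carried out by a fixed chain of self-loops, and only jumps contribute to the order. The details are in Appendix A.

### 5.2 Definition of the system $G$

Fix a deterministic counter machine $U$ whose halting problem on inputs $t\ge 1$ is undecidable. Let $z_0(t)$ be its initial configuration on input $t$.

The states of $G$ are the clock states and the *test states* $(t,b,a,z)$, where $t\geq 1$, $a\le b$, and $z$ is a configuration of $U$. Both kinds are coded as vectors of one length, using a tag bit and padding with zeros. Put $\mathit{start}(t,b)=(t,b,b,z_0(t))$.

On clock states, $\delta=\kappa$. On a test state, $\delta$ acts as follows.

- If $z$ is halting, it *resets* the state to $\mathit{start}(t,b)$.
- If $z$ is not halting and $a\ge t$, it performs one step of $U$ and subtracts $t$ from $a$.
- Otherwise it is undefined.

The *credit* of a test state is $b$, and the credit of a clock state is $y-t$. There are two kinds of jump, and both keep $t$ fixed.

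- **Restart.** Any state may jump to any proper source whose fuel is at most the current credit.
- **Injection.** A checkpoint may jump to any test state or stray source whose size is at most the current credit.

### 5.3 Properties of $G$

We first show that jumps are rare.

**Lemma 6.** *A trace without restarts has at most one jump. A trace whose first restart has fuel $x$ has at most $2h(\lfloor x/t\rfloor)+3$ jumps. Every trace from a state $s$ has at most $2h(2\|s\|)+3$ jumps.*

*Proof.* Between an injection and the next jump, the trace stays among test states or on the path from a stray source. By Lemma 4(d), it meets no checkpoint. Its credit is constant, and is at most the credit of the injecting checkpoint. In particular, two consecutive jumps cannot both be injections.

Let $\ell_1,\ell_2,\dots$ be the levels of the fuels chosen by the successive restarts. After the $i$th restart, the trace follows $\kappa$ until it jumps. At that moment $\lfloor y/t\rfloor\le h(\ell_i)$, by Lemma 4(e). Whether or not an injection intervenes, the next restart has fuel at most $y-t$. Hence

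$$\ell_{i+1}<h(\ell_i)\le\ell_i .$$

So there are at most $h(\ell_1)+1$ restarts and at most $h(\ell_1)+2$ injections.

Before the first jump, either $b$ is constant or $x+y$ does not increase. So the first restart has fuel at most $2\|s\|$. ∎

Although they are rare, the jumps make every backward reachability query easy.

**Lemma 7.** *$G$ has short backward traces.*

*Proof.* Let $\psi$ be Presburger. The least size of a state of $\psi$ with parameter $t$ is a Presburger partial function of $t$. By (F1), it is at most $Kt$ for some integer $K$. Let $C$ be the constant of (F1) for $\kappa^{-1}$, and put

$$K'=K\,C^{\beta(K)},\qquad L=\max\bigl(K',\ \beta(K'+1)\bigr).$$

These numbers do not depend on $t$. Fix a value $t$ that occurs in $\psi$, and a state $s^*\in\psi$ with this parameter and size at most $Kt$. Let $s^\circ$ be the source of $s^*$ if $s^*$ is a clock state, and let $s^\circ=s^*$ otherwise. By Lemma 4(b), $s^\circ$ reaches $s^*$ within $\beta(K)$ steps. Hence $\|s^\circ\|\le K't$.

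Call a state with parameter $t$ *rich* if its credit is at least $Lt$. We claim that a rich state reaches $s^\circ$ within $L+2$ steps. If $s^\circ$ is a proper source, one restart suffices. Otherwise, restart at $(t,Lt,0,\mathit{begin})$ and follow $\kappa$ to the checkpoint with $y=(K'+1)t$. By Lemma 4(b) and (c), this takes at most $\beta(K'+1)\le L$ steps, so the fuel suffices. That checkpoint has credit $K't$ and can inject $s^\circ$.

Now take a shortest trace from any state with parameter $t$ to $\psi$. It repeats no state. Consider its longest prefix without rich states. By Lemma 6, this prefix has at most $2L+3$ jumps. Each jump-free part of the prefix is of one of two kinds.

- It is a $\kappa$-path with $y\le(L+1)t$, and so has at most $\beta(L+1)$ steps.
- It consists of test states with $a\le b<Lt$. Then it resets at most once, and so has at most $2L$ steps.

After this prefix, the trace has either ended or reached a rich state. In the second case, at most $L+2+\beta(K)$ steps remain. All these bounds depend only on $\psi$. ∎

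Finally, the jumps create no spurious infinite traces.

**Lemma 8.** *If $U$ does not halt on $t$, then all states with parameter $t$ are terminating. If $U$ halts on $t$ in $m$ steps, then the non-terminating states with parameter $t$ are those that reach $\{\mathit{start}(t,b):b\ge mt\}$.*

*Proof.* An infinite trace has finitely many jumps, by Lemma 6. Since $\kappa$ consumes fuel, the trace eventually follows $\delta$ on test states, with $b$ fixed. Since simulation steps decrease $a$, it resets infinitely often. Between two resets it runs $U$ from $z_0(t)$ to a halting configuration, in at most $b/t$ steps. Conversely, if $b\ge mt$, then $\mathit{start}(t,b)$ lies on a cycle. ∎

## 6 The Lower Bound

**Theorem 9.** *Let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There are a translation system $M_g$ with a parameter $t$, and a constant $c$, such that:*

- *(a) Every $\mathit{pre}^*$ query on $M_g$ is flattable.*
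- *(b) Every terminating state $s$ satisfies $\mathit{ord}(s)\le g(\|s\|)+c$.*
- *(c) For each $n$, the solution of $\mathbf{EG}(t=n)$ is Presburger. However, it is undecidable, given $n$, whether this solution is empty.*
- *(d) The solution of $\mathbf{EG}\,\mathit{true}$ is not Presburger.*

*Proof.* Choose the computable function $F$ so that $g(\lfloor\sqrt{F(k)}\rfloor)\ge k^2$ for all $k$. If $F(k)\le n^2$, then $g(n)\ge k^2$. Hence

$$h(n^2)\le\sqrt{g(n)}. \tag{1}$$

Let $M_g$ be obtained from $G$ by Lemma 5. Part (a) follows from Lemmas 7 and 5(b).

For (b), Lemmas 6 and 5(c) give $\mathit{ord}(s)\le C\,(2h(2C\|s\|)+4)$. If $\|s\|\ge2C$, then (1) bounds this by

$$2C\sqrt{g(\|s\|)}+4C\ \le\ g(\|s\|)+C^2+4C .$$

The finitely many smaller states are absorbed into $c$.

For (c), we use Lemmas 8 and 5(a). The solution is empty if $n=0$ or if $U$ does not halt on $n$. If $U$ halts on $n$ in $m$ steps, the solution is

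$$\mathit{pre}^*\bigl(M_g,\ \{[\mathit{start}(n,b)]:b\ge mn\}\bigr).$$

This set is nonempty, and it is Presburger by (a) and (F2).

For (d), the projection of the solution onto $t$ is the halting set of $U$, which is not Presburger. ∎

For any nondecreasing $g:\mathbb N\to\mathbb N$, let $\mathcal C(g)$ be the class of pairs $(M,\phi)$ that satisfy (H1) and (H2), and for which some constant $c$ gives $\mathit{ord}(s)\le g(\|s\|)+c$ on the terminating states of $M_1$. The next theorem says that no algorithm covers more of these classes than Variant Y does.

**Theorem 10.** *Let $g$ be nondecreasing.*

- *(a) Suppose that $g\ge g'$ for some computable, nondecreasing, unbounded $g'$. Then no algorithm decides emptiness of the solution of $\mathbf{EG}\,\phi$ on $\mathcal C(g)$. This holds even for a fixed $M$, and under the promise that the solution is Presburger.*
- *(b) Otherwise, Variant Y terminates with the precise solution on every pair in $\mathcal C(g)$.*

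*Proof.* (a) Refining $M_{g'}$ by $t=n$ leaves the traces with $t=n$ unchanged and makes all other states stuck. Refining its flattenings in the same way shows that parts (a) and (b) of Theorem 9 still hold. So every pair $(M_{g'},\,t=n)$ is in $\mathcal C(g)$, and Theorem 9(c) applies.

(b) Suppose that Variant Y diverges on a pair in $\mathcal C(g)$, with constant $c$. By (H2), for each $k\geq1$ we can compute a formula for the nonempty set $Y_k\setminus Y_{k-1}$. We can therefore compute the least size $\lambda(k)$ of its members. Lemma 1 gives $k\le g(\lambda(k))+c$. Then

$$g'(n)=\max\bigl(\{0\}\cup\{k-c:\ 1\le k\le n,\ \lambda(k)\le n\}\bigr)$$

is computable, nondecreasing, unbounded and at most $g$. This contradicts the assumption of case (b). ∎

## 7 Comparative Discussion

### 7.1 Checking a single state

Theorem 9 concerns the global problem of describing all satisfying states, which is the problem posed in [1]. It cannot be strengthened to undecidability at a single state. Indeed, fix a pair in $\mathcal C(g)$ with $g$ computable. By Lemma 1, a state $s$ is terminating iff $s\in Y_{g(\|s\|)+c}$, and Variant Y computes this set. So a computable bound on the order always suffices for local model checking.

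### 7.2 Systems on which forward queries also terminate

The implementation in [1] also issues a $\mathit{post}^*$ query. Requiring all such queries to terminate does not rescue the global problem.

**Theorem 11.** *Let $g$ be computable, nondecreasing and unbounded. There is a translation system on which all $\mathit{pre}^*$ and $\mathit{post}^*$ queries are flattable, terminating states satisfy $\mathit{ord}(s)\le g(\|s\|)+O(1)$, and $\mathbf{EG}\,\mathit{true}$ has no Presburger solution.*

*Proof.* Choose $F$ as in Theorem 9. We use abstract states $(t,y,x,w)$ with $t\ge1$, where $w$ is a timer vector. The level of a state is the level of $y$. Put

$$\delta(t,y,x,w)=(t,y,x-1,f_{t,y}(w))\ \text{ for } x>0,\qquad \delta(t,y,0,w)=(t,y,t,\mathbf 0).$$

We call the second step a reset. A state may jump to any state with the same $t$ and size at most $y-t$. Every jump lowers the level.

*Short traces.* A repetition-free trace from level at most $K$ has at most $K$ jumps. Each jump-free part resets at most once, and so has at most $2\beta_0(K)+1$ steps. The length of such a trace is thus bounded in terms of $K$.

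Let $\psi$ be Presburger, and let $\psi_t$ be its part with parameter $t$. By (F1), there is a $K$ such that each nonempty $\psi_t$ contains a state of size at most $Kt$. States of level above $K$ reach that state in one jump, and the bound above covers all other states. This gives short backward traces.

If $y$ is unbounded on $\psi_t$, then every state with parameter $t$ is one jump away from $\psi_t$. For the remaining $t$, (F1) bounds the levels in $\psi_t$ independently of $t$. This gives short forward traces.

*Order.* If $F(\lfloor y/t\rfloor+1)\ge t$, then $(t,y,t,\mathbf 0)$ lies on a cycle, by Lemma 3(b). A state of level $K\ge2$ can jump to $(t,y-t,t,\mathbf 0)$. So if it is terminating, then $F(K)<t$. Terminating states therefore have level at most $h(t)+1$, and their traces have at most that many jumps. Lemma 5(c) and (1) now bound the order as in Theorem 9.

*The solution.* Let $\theta(t)$ be the largest $y$ in a terminating state with parameter $t$. We have just seen that these values of $y$ are bounded. If $t>\beta_0(K)$, then at levels up to $K$ the timer stops after a reset before $x$ reaches $0$. So all states at these levels are terminating, and $\theta(t)\ge Kt$. Since $K$ is arbitrary, $\theta$ is not Presburger, by (F1). Hence the set of terminating states is not Presburger either. Lemma 5 completes the proof. ∎

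We do not know whether the undecidability in Theorem 9(c) also survives this stronger requirement. In both theorems, as in (H2), the queries are made on the system being checked. We make no claim about queries on its arbitrary refinements.

## 8 Related Work

The closest earlier lower bound is due to Mayr [4]. He showed that termination from all states is undecidable for lossy counter machines, a class on which backward reachability is computable. So it was known that a reachability black box does not suffice for $\mathbf{EG}$ when the order is unrestricted. Baier et al. [8] discuss the same contrast for lossy channel systems. Our downward jumps, and our repeated simulation of $U$ within a budget, adapt ideas from lossy machines. These earlier results do not control the order. Also, the terminating states of a fixed lossy counter machine form a downward closed set, which is Presburger. Theorem 9 holds at every computable unbounded growth rate, and for a fixed system.

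On the positive side, Demri et al. [9] check temporal properties of classes of flat and trace-flattable systems. Chambart et al. [10] decide trace boundedness for effective, complete, deterministic well-structured systems, and decide liveness when the traces are bounded. The bounded-order condition is from [1].

Liveness is also computable when the whole reachability *relation* is given, either by a transducer [11] or by a Presburger formula [12]. The systems of Theorems 9 and 11 therefore have non-Presburger reachability relations, although flat acceleration answers all their backward queries.

Launching fresh simulations recursively to tame corrupt configurations is Hooper's idea [5]. Recording a history and then uncomputing it is Bennett's [6]. What we add is their combination into a clock that permits enough jumps to make backward reachability flattable, while keeping the growth of the order below any prescribed computable rate.

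## References

[1] A. Acharya, K. Vasanta Lakshmi, and R. Komondoor, "Checking temporal properties of Presburger counter systems using reachability analysis," arXiv:1312.1070.

[2] A. Finkel and J. Leroux, "How to compose Presburger-accelerations: Applications to broadcast protocols," in *Proc. FSTTCS*, 2002.

[3] S. Bardin, A. Finkel, J. Leroux, and Ph. Schnoebelen, "Flat acceleration in symbolic model checking," in *Proc. ATVA*, 2005.

[4] R. Mayr, "Undecidable problems in unreliable computations," *Theoret. Comput. Sci.*, vol. 297, pp. 337–354, 2003.

[5] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, pp. 219–234, 1966.

[6] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Dev.*, vol. 17, pp. 525–532, 1973.

[7] Y. Kovchegov and I. Zaliapin, "Random self-similar trees: A mathematical theory of Horton laws," arXiv:1905.02629.

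[8] C. Baier, N. Bertrand, and Ph. Schnoebelen, "On computing fixpoints in well-structured regular model checking, with applications to lossy channel systems," in *Proc. LPAR*, 2006.

[9] S. Demri, A. Finkel, V. Goranko, and G. van Drimmelen, "Towards a model-checker for counter systems," in *Proc. ATVA*, pp. 493–507, 2006.

[10] P. Chambart, A. Finkel, and S. Schmitz, "Forward analysis and model checking for trace bounded WSTS," arXiv:1004.2802.

[11] A. W. To and L. Libkin, "Recurrent reachability analysis in regular model checking," in *Proc. LPAR*, 2008.

[12] P. Bergsträßer, M. Ganardi, A. W. Lin, and G. Zetzsche, "Ramsey quantifiers in linear arithmetics," arXiv:2311.04031.

## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 1

**Lower bound.** Let $s\in T$ have a trace preserving copy $s'$ at a control state of order $m$. We show that $s\in Y_m$, by induction on $m$. If $m=0$, then $s$ is stuck.

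Let $m\ge1$. Orders do not increase along transitions, and a control state of order $m$ has at most one transition to a control state of order $m$. By (H1), following these transitions from $s'$ gives a single maximal trace $\pi$. It is finite because $s\in T$.

Every trace from $s$ lifts to a trace from $s'$. If the lift is not a prefix of $\pi$, it enters a control state of smaller order. The original trace then meets $Y_{m-1}$, by induction. So all traces from $s$ that avoid $Y_{m-1}$ are prefixes of the image of $\pi$, and $s\in Y_m$.

**Upper bound.** Let $\nu(s)\le|Q|$ be the number of control states reachable from that of $s$ in the control graph, including itself. Put $\mu(s)=\rho(s)+\nu(s)$. Neither summand increases along a trace. By induction on $\mu(s)$, we build a flattening $N_s$ that has orders at most $\mu(s)$ and contains a trace preserving copy of $s$.

If $s$ is stuck, a single control state suffices. Otherwise, the traces from $s$ on which $\mu$ is constant avoid $Y_{\rho(s)-1}$. They are therefore the prefixes of one finite trace $s_0,\dots,s_j$. Since $\nu$ is constant on this trace, it follows a walk inside one strongly connected component of the control graph.

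If that component contains a transition, extend the walk to a closed walk that is longer than every trace from $s$. Let the *core* be a simple cycle that copies this closed walk. If the component contains no transition, then $j=0$, and the core is a single control state.

Start the core in a copy of $s$. By (H1), it has one maximal trace, which copies a trace $u_0,\dots,u_l$ extending $s_0,\dots,s_j$. This trace visits each control state of the core at most once.

Let $v$ be a successor of some $u_i$, other than $u_{i+1}$ if $i<l$. The trace $u_0,\dots,u_i,v$ is not a prefix of $s_0,\dots,s_j$, so $\mu(v)<\mu(s)$. For every such pair $(i,v)$, attach a fresh copy of $N_v$ to the $i$th control state of the core, through a copy of a transition that takes $u_i$ to $v$.

The result is flat. By (H1), each attached $N_v$ is entered only in its trace preserving copy of $v$. Hence the copy of $s$ is trace preserving. The order of the core is at most $1+(\mu(s)-1)$. ∎

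### A.2 Proof of Lemma 3

Take a deterministic counter machine $V$, with counters $Z_1,\dots,Z_m$ and $O$, that starts with all counters zero and runs forever. For $K=0,1,\dots$, it computes $F(K+1)$, waits that many steps, and increments $O$. Let $\tau(K)$ be the least number of steps after which $O>K$. Then $\tau(K)\ge F(K+1)$.

**The program.** We regard a number $S$ as a stack of bits, with the least significant bit on top. Let $|S|$ be the number of consecutive $1$s on top. The operations `inc` and `dec` push and pop a $1$. The operations `open` and `close` push and pop a $0$. A pop blocks if it finds the wrong bit. All four operations are injective Presburger partial functions, and the test $|S|>0$ says that $S$ is odd.

The program has stacks $A,B,O,Z_1,\dots,Z_m$ and an ordinary counter $r$. It simulates $V$ on the values $|O|$ and $|Z_i|$, and keeps the location of $V$ in a local variable $p$. **Every instruction has the additional guard $r\le y$.**

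```
main:  repeat forever { W; inc A }

procedure W:
1  open B, O, Z1, ..., Zm;  p := initial location of V
2  while |A| > 0 do { dec A; Call; inc B; one step of V }
3  while r >= t  do r := r - t
4  while |O| > 0 do { dec O; r := r + t }
5  while |B| > 0 do { dec B; Call; inc A;
                      dec every Zi with |Zi| > 0 }
6  close B, O, Z1, ..., Zm;  return

Call stands for:  swap A and B;  W;  swap A and B
```

The call stack is one more number, in a base that has one digit for each pair of a call site and a value of $p$. The vector $w$ lists all stacks, the counter $r$, and a code for the program point and $p$. Code $0$ denotes the start of `main`, and unused codes block.

The function $f_{t,y}$ executes one instruction. It is injective once the code, the outcomes of tests and the popped digit are fixed. This proves (c).

Fix $t$ and $y$, and write $\tau=\tau(K)$.

**Fresh invocations.** An invocation of `W` is *fresh* if its call is executed during the run under consideration. Its *argument* is the value $L$ of $|A|$ on entry. The argument of a `Call` is thus the caller's $|B|$.

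We claim that a fresh invocation either returns with all stacks restored, or stops the run because $r>y$. We also claim that its running time is bounded in terms of $L$ and $K$. Both claims follow by induction on $L$:

- Line 2 makes calls with arguments $0,\dots,L-1$ and simulates the first $L$ steps of $V$. Afterwards $|B|=L$ and $|O|,|Z_i|\le L$.
- Line 3 iterates at most $K$ times, and line 4 makes $|O|=0$.
- Line 5 makes calls with arguments $L-1,\dots,0$, restores $A$, and makes $|B|=|Z_i|=0$. So line 6 succeeds.

If $L=\tau$, line 4 would add at least $(K+1)t>y$ to $r$, so the invocation does not return. If $L>\tau$, the run stops at the latest in the nested call with argument $\tau$. We conclude:

> (∗) Every fresh invocation returns or stops the run within a time bounded in terms of $K$ alone. It does not return if its argument is at least $\tau$.

**Part (b).** In the run from $\mathbf 0$, all invocations are fresh, so the run can stop only when $r>y$. The counter $r$ is always a multiple of $t$, and is therefore $0$ after line 3. So stopping requires an invocation that enters line 4 with $|O|>K$. That invocation has simulated at least $\tau\ge F(K+1)$ steps of $V$.

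**Part (a).** Start from any vector. By (∗), we may count each outermost fresh invocation as one step. The remaining returns cut the run into *segments*, each lying in `main` or in one invocation that is not fresh.

The length of each segment is bounded in terms of $K$, for the following reasons.

- Each complete iteration of `main` increases $|A|$, and each complete iteration of line 2 increases $|B|$. By (∗), these loops complete at most $\tau$ iterations.
- Lines 3 and 4 complete at most $K+1$ iterations, because of the guard $r\le y$.
- Each complete iteration of line 5 decreases $|B|$. By (∗), an iteration that begins with $|B|>\tau$ does not complete.

It remains to bound the number of segments. Let $a_i$ be the value of $|A|$ at the $i$th of these returns, and suppose that there is an $(i+1)$th. Then the $i$th return leads into a `Call` in line 2 or line 5, and after the swap $|B|=a_i$.

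In the first case, the segment later enters line 5 with $|B|\ge a_i+1$. In the second case, it executes `inc A` and then $a_i$ further iterations of line 5. In both cases $a_{i+1}\ge a_i+1$. In both cases also $a_i\le\tau$, since otherwise an iteration of line 5 would begin with $|B|>\tau$. So there are at most $\tau+2$ such returns.

The length of the run is thus bounded in terms of $K$, and we may take the bound to be nondecreasing. ∎

### A.3 Proof of Lemma 5

The counters of $M$ are $t$, $u_1,\dots,u_d$ and $\bar u_1,\dots,\bar u_d$. Write $u=(t,u_1,\dots,u_d)$ and $\bar u=(t,\bar u_1,\dots,\bar u_d)$. One control state is called the *hub*. For each $R\in\{\delta,J\}$, a chain of control states leaves the hub and does the following.

1. For each $i$, it decrements $\bar u_i$ until it is $0$.
2. For each $i$, it increments $\bar u_i$ while some $R$-successor of $u$ has a larger $i$th entry. If $R=J$, each of these loops may also be left at any time.
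3. It tests $R(u,\bar u)$, and is stuck if the test fails.
4. For each $i$, it increments $u_i$ while $u_i<\bar u_i$, and then decrements $u_i$ while $u_i>\bar u_i$.
5. It enters the hub, under the guard that $u=\bar u$ and that $u$ is a state of $G$.

Each loop is one control state, with one self-loop and one exit. So $M$ is a translation system, and it becomes flat when the two transitions entering the hub are deleted. Let $[u]$ be the hub state with $\bar u=u$.

**Part (a).** The hub is entered only in states of the form $[u]$. From $[u]$, the possible next entries are exactly the states $[u']$ for which $u'$ is a successor of $u$ in $G$. Every self-loop terminates from every state, because $G$ is finitely branching. So an infinite trace enters the hub infinitely often. These observations give (a).

**Part (b).** Given $\psi$, let $\psi'$ be the set of all $u$ such that $[u]$ reaches $\psi$ without entering the hub again. This set is Presburger, by (F2). Let $D$ be the bound for $\psi'$ in $G$.

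Suppose that a trace to $\psi$ enters the hub, first at $[u]$. Then $u$ reaches $\psi'$ in $G$, and so does so within $D$ steps. Hence every state of $\mathit{pre}^*(M,\psi)$ has a trace to $\psi$ that enters the hub at most $D+1$ times.

Take $D+2$ copies of the control graph. Redirect the transitions that enter the hub to the next copy, and delete them in the last copy. The result is a flattening that contains all these traces.

For $\mathit{post}^*(M,\psi)$ the argument is symmetric. There, $\psi'$ is the set of all $u$ such that $[u]$ is the first hub entry of some trace from $\psi$.

**Part (c).** Mark the transition from the hub into the $J$-chain, and the $d$ exits in stage 2 of that chain. Every state then has at most one unmarked step.

We claim that if every trace from a terminating state $s$ has at most $k$ marked steps, then $\rho(s)\le k+1$. The proof is by induction on $k$. Every marked step on such a trace leads into $Y_k$. This is vacuous for $k=0$, and is the inductive hypothesis otherwise. So the traces from $s$ that avoid $Y_k$ are unmarked, and hence are prefixes of one finite trace.

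Now consider a trace from a terminating state $s$. If it enters the hub, first at $[u]$, then $u$ is terminating. Also $\|u\|\le C_0\|s\|$ for a constant $C_0$, by (F1) applied to the largest size of a successor in $G$.

The trace therefore passes through the $J$-chain at most $j(C_0\|s\|)+2$ times. This count includes a possible pass before the first hub entry and a possible pass after the last. Each pass has at most $d+1$ marked steps. With $Q$ the set of control states of $M$, Lemma 1 gives

$$\mathit{ord}(s)\le(d+1)\bigl(j(C_0\|s\|)+2\bigr)+1+|Q|.$$

This proves (c) for a large enough $C$. ∎
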